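# What Does Linear Structure Cost CFLOBDDs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) combine a hierarchy with a left-to-right, or *linear*, structure. Sistla, Chaudhuri, and Reps measured the benefit of the linear structure by comparing CFLOBDDs with Tree-automata Inspired Decision Diagrams (TIDDs), which lack it. We determine its cost. The conjunction of two CFLOBDDs of size at most $s$, over the same variable ordering, has worst-case size $2^{\Theta((s^2\log s)^{1/3})}$. Restricting one variable has worst-case size $2^{\Theta((s\log s)^{1/2})}$. For operands with $n$ variables and size at most $n$, both results have size $n^{O(\log n)}$, and this is tight for infinitely many $n$. The lower bounds hold even if the result may use a new variable ordering and any binary decomposition of the variables. In the hard instances, the operands and the result all have polynomial-size TIDDs.

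## 1 Introduction

Binary Decision Diagrams (BDDs) [2] are useful both because they are often small and because they can be combined cheaply: a binary operation on BDDs of sizes $s_1$ and $s_2$ gives a BDD of size $O(s_1s_2)$. CFLOBDDs [6] add a form of procedure call to BDDs. They remain canonical, and can be exponentially smaller than BDDs.

A CFLOBDD reads a block of variables by calling one procedure, or *grouping*, on the first half and another on the second half. The second callee may depend on the outcome of the first call. Sistla, Chaudhuri, and Reps [7] isolated this *linear structure* by defining TIDDs, in which the two halves are read independently. They showed that, for a fixed variable ordering, removing the linear structure can increase size exponentially.

This paper asks what CFLOBDDs give up in exchange. TIDDs retain the product bound of BDDs. For CFLOBDDs, the known bounds on the cost of a binary operation involve the size of the *output*. An example in [6, App. L] shows that restoring canonicity can destroy sharing, and [6, §3.2] expresses doubt that bounds polynomial in the inputs are possible. We know of no published superpolynomial lower bound.

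We determine the worst-case size of the result up to a constant factor in the exponent. In the table, the operands share a variable ordering, and $k\ge2$ is fixed.

| Operation | TIDDs of size $\le s$ | CFLOBDDs of size $\le s$ | CFLOBDDs with $n$ variables and size $\le n$ |
|---|---|---|---|
| Restrict one variable | $O(s^2)$ | $2^{\Theta((s\log s)^{1/2})}$ | $n^{\Theta(\log n)}$ |
| $\wedge$ or $\vee$ of two operands | $O(s^2)$ | $2^{\Theta((s^2\log s)^{1/3})}$ | $n^{\Theta(\log n)}$ |
| Quantify one variable | $O(s^4)$ | $2^{\Theta((s^2\log s)^{1/3})}$ | $n^{\Theta(\log n)}$ |
| $\wedge$ or $\vee$ of $k$ operands | $O(s^k)$ | $2^{\Theta((s^k\log s)^{1/(k+1)})}$ | $n^{\Theta(\log n)}$ |

The upper bounds keep the ordering of the operands. The lower bounds allow the result to use any ordering, any number of dummy variables, and any binary decomposition ("grammar") in place of the balanced one. Those in the last column hold for infinitely many $n$. All our statements about CFLOBDDs concern the unweighted, canonical diagrams.

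*Organization.* §2 describes CFLOBDDs in terms of partitions and gives the intuition. §3 proves the upper bounds. §4 constructs functions that are hard under every ordering and grammar. §5 obtains these functions from small operands. §6 discusses related work, and §7 concludes.

## 2 Background and Overview

Logarithms are to base 2, and hidden constants may depend on $k$. We identify a partition $K$ with its equivalence relation, and write $|K|$ for its number of classes. The partition of the domain of a function $\varphi$ by value is $\ker\varphi$.

### 2.1 CFLOBDDs as Families of Partitions

A level-0 grouping reads one variable and has one or two exits. A level-$i$ grouping, $i\geq 1$, reads $2^i$ variables. Its *A-connection* calls a level-$(i-1)$ grouping on the first half, and each exit of that callee has a return edge to its own *middle vertex*. Each middle vertex has a *B-connection*, which calls a level-$(i-1)$ grouping on the second half and has return edges to the exits of the caller. The exits of the top grouping carry the function's values. The *size* of a diagram is its number of vertices and edges.

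A CFLOBDD must satisfy the following invariants [6, Def. 4.1]:

- The return map of each B-connection is injective.
- No two middle vertices of a grouping have the same callee and return map.
- No grouping is duplicated.
- The top exits carry distinct values.
- Vertices are numbered in order of first occurrence.

For a given ordering, each function of $2^l$ variables has exactly one CFLOBDD, up to isomorphism [6, Thm. 4.3].

Fix a function $F$ and an ordering. A *block* is the interval of variables below a node of the perfect binary tree over the ordering. For a block $B$ and an assignment $p$ to the variables before $B$, define a partition of the assignments to $B$ by
$$y\;K_{B,p}\;y' \iff F(pyz)=F(py'z)\ \text{ for every assignment } z \text{ to the variables after } B .$$
For a partition $K$ of strings $xy$ with halves $x$ and $y$, define its *children* $K^A$ and $K^x$ by
$$x\;K^A\;x'\iff \forall y:\ xy\;K\;x'y,\qquad\qquad y\;K^x\;y'\iff xy\;K\;xy'.$$
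The partition $K^x$ depends only on the $K^A$-class of $x$. If $B$ has halves $B_1,B_2$, then $(K_{B,p})^A=K_{B_1,p}$ and $(K_{B,p})^x=K_{B_2,px}$.

The next lemma restates the decision-tree folding of [6]; see also [9, §4].

**Lemma 2.1.** *The groupings of the CFLOBDD for $F$ correspond one-to-one to the distinct partitions $K_{B,p}$. The grouping for $K$ has $|K|$ exits. Above level 0, it has an A-connection to $K^A$, and a B-connection to $K^x$ for one $x$ from each class of $K^A$.*

*Proof.* Build the diagram described, starting from $\ker F$. In the B-connection for $x$, return the class of $y$ to the class of $xy$. This map is injective by the definition of $K^x$. If $x$ and $x'$ have the same callee and return map, then $x\,K^A\,x'$.

Number all classes by their lexicographically least members. If $xy$ is least in its $K$-class, then $x$ and $y$ are least in their classes of $K^A$ and $K^x$, so this numbering is the order of first occurrence. Different partitions give different groupings, and the classes of $\ker F$ have distinct values. The diagram therefore satisfies the invariants, and by canonicity it is the CFLOBDD for $F$. ∎

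A *grammar* is any full binary tree whose leaves, from left to right, are the ordered variables. It may include dummy variables on which $F$ does not depend. The CFLOBDD for $F$ under a grammar is the diagram of Lemma 2.1, with blocks and halves taken from that tree. This generalization is suggested in [6, 7]. Our lower bounds use only that distinct partitions $K_{B,p}$ of one block need distinct groupings, and that distinct classes need distinct exits.

### 2.2 TIDDs

A TIDD [7] is the minimal deterministic bottom-up automaton that evaluates $F$ on the perfect binary tree. It has a state set $Q_i$ for each level and transitions $Q_i\times Q_i\to Q_{i+1}$. Its size is its number of states and transitions.

A pointwise operation on $k$ TIDDs of size at most $s$ gives size $O(s^k)$, by the product construction of [7, §4.4]. Restricting one variable gives size $O(s^2)$: at each level, pair the state of a string with the state reached when the bit at the restricted variable's offset is overwritten. Quantification is a binary operation on two restrictions. These facts give the TIDD column of the table.

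### 2.3 How Linear Structure Can Hurt

Consider bits $b_D,\dots,b_1$ followed by a block that encodes a *token* $c\in\{1,\dots,D\}$, and let the output be $b_c$. Suppose that the token's block is joined first with $b_1$, then with $b_2$, and so on. A tree automaton carries $c$ upward until it meets $b_c$, and needs $O(D)$ states per level.

A CFLOBDD has read every $b_i$ before it reaches the token. Canonicity *requires* it to use this knowledge and merge all tokens that now have the same outcome. The token's block therefore needs $2^{D-1}$ different groupings.

This example is fragile, because moving the token to the front removes the problem. In §4 we make the pattern unavoidable. In §5 we add variables that can inspect intermediate states. They prevent the merging, and so keep the diagram small, until one operation disables them.

## 3 Upper Bounds for Operations

An *unreduced diagram* has the components of a CFLOBDD but need not satisfy the invariants. Its level-0 groupings may send the two values of the variable to any exits.

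**Theorem 3.1 (Upper bound).** *Fix $k\ge1$. Let $F_1,\dots,F_k$ be functions of the same $n=2^l\ge2$ variables, given by CFLOBDDs or unreduced diagrams of sizes $s_1,\dots,s_k$ over the same ordering. Put $P=s_1\cdots s_k$. For every pointwise operation $\mathrm{op}$, the CFLOBDD for $H=\mathrm{op}(F_1,\dots,F_k)$ over that ordering has size at most*
$$\min\Big\{\,2^{O\left((P\log P)^{1/(k+1)}\right)},\ P^{O(\log n)}\Big\}.$$
*The bound for $k=1$ also holds for the restriction of $F_1$ at one variable.*

*Proof.* For a block $B$ and prefix $p$, let $g_a$ be the grouping of operand $a$ that reads $B$ after $p$. Call $(g_1,\dots,g_k,K)$ a *configuration*, where $K=K_{B,p}$ is the partition for $H$. Its *width* is the product of the numbers of exits of the $g_a$. Two strings that reach the same tuple of exits are $K$-equivalent.

*Children.* A configuration at level $i\ge1$ determines its children. One child consists of the A-callees and $K^A$. There is one further child for each tuple of middle vertices reached by some string $x$; it consists of their B-callees and $K^x$.

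Let $g_a$ have $\alpha_a$ return edges in its A-connection and $\alpha'_a$ in all its B-connections together. Let $\sigma_{a,i}$ be the number of return edges of all level-$i$ groupings of operand $a$, so that $\sum_i\sigma_{a,i}\le s_a$. The widths of the children sum to at most
$$\prod_a\alpha_a+\prod_a\alpha'_a\ \le\ \prod_a\sigma_{a,i}\ \le\ P. \tag{1}$$
Hence each grouping of $H$ has size $O(P)$, and each configuration has at most $P$ children. This proves the bound $P^{O(\log n)}$.

*Thin configurations.* Let $\theta$ be a positive integer. Call a configuration *thin* if its width is at most $\theta$, and *thick* otherwise. A thin configuration is determined by a tuple of groupings and a partition of at most $\theta$ exit tuples. There are thus at most $P\theta^\theta$ thin configurations.

*Thick configurations.* By (1), a level-$i$ configuration has at most $\theta^{-1}\prod_a\sigma_{a,i}$ thick children. Put $\theta_a=s_a(\theta/P)^{1/k}$, so that $\prod_a\theta_a=\theta$. Consider chains of a given length that start at a given configuration and always step to a thick child. Since $z\le2^z$ for real $z$, the number of such chains is at most
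$$\prod_i\prod_a\frac{\sigma_{a,i}}{\theta_a}\ \le\ 2^{\sum_a s_a/\theta_a}\ =\ 2^{k(P/\theta)^{1/k}},$$
where $i$ ranges over the levels from which a step is taken.

Every configuration ends such a chain, possibly empty, that starts at the root or at a thin configuration. The number of configurations is therefore at most
$$(1+P\theta^\theta)\,(l+1)\,2^{k(P/\theta)^{1/k}}.$$
We have $l+1\le P$. For $\theta=\lceil(P/\log^kP)^{1/(k+1)}\rceil$, both $\theta\log\theta$ and $(P/\theta)^{1/k}$ are $O((P\log P)^{1/(k+1)})$. This proves the first bound.

*Restriction.* At each level, exactly one block contains the restricted variable. Add a copy of every grouping for use on that block. In each copy, redirect the calls on the half containing the variable to the copies one level down. At level 0, make the copies treat the variable as having its restricted value. The copy of the top grouping then heads an unreduced diagram of size at most $2s_1$ for the restriction. ∎

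## 4 Functions That Are Hard Under Every Ordering and Grammar

### 4.1 The Functions

The parameters are integers $k,d\ge1$, $h\in\{1,d\}$, and $m$. Put
$$r=2^d,\quad N=r^k,\quad w=2^h-1,\quad D=2m\Big(\frac{4kd}{h}+1\Big),\quad \beta=\lceil\log(wD)\rceil,\quad L=kd+\beta+D.$$
We require $1\le m\le N/2^{2k+5}$.

The set of *tokens* is $U=\{0,1\}^{kd}$, ordered lexicographically. A token $c$ consists of $k$ *digits* $c^{(1)},\dots,c^{(k)}$ of $d$ bits each. Two tokens span the *box*
$$\mathrm{Box}(x,y)=\{c\in U:\ c^{(a)}\in\{x^{(a)},y^{(a)}\}\text{ for all }a\}.$$
A box has at most $2^k$ elements. Membership in it is a conjunction of $k$ tests, each of which needs only one digit of $c$.

There are $2^L$ *data variables*, the leaves of a perfect binary *data tree*. This tree is part of the definition of the function, and does not change when we consider other orderings.

- A *cell* is a subtree of height $kd$. Its $N$ variables are indexed from left to right by $U$.
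- A *bundle* is a subtree of height $kd+\beta$. It contains at least $wD$ cells.
- The levels above the bundles are the *stages* $1,\dots,D$, numbered upward. They are divided into $2m$ consecutive *slots*. A slot consists of $2kd/h$ disjoint *pairs* of consecutive *marker stages*, followed by one *selector stage*.

A cell $C$ determines a path $v_0,\dots,v_D$ from its bundle to the root. Let $S_i$ be the child of $v_i$ other than $v_{i-1}$.

**Definition 4.1.** Under an assignment, a cell is *empty* if it contains no 1, and *lit* if it contains exactly one. It *holds token $c$* if it contains exactly two 1s and the smaller of their indices is $c$. The assignment is *valid* if the following conditions hold.

1. One cell $C$ holds a token $c$, and all other cells are empty or lit. For the path of $C$, let $b_i$ be the minimum of $w$ and the number of lit cells in $S_i$.
2. Every pair $(i,i+1)$ of marker stages has $b_i+b_{i+1}=w$.
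3. Some selector stage $i$ has $b_i>0$.

Write the first number $b_i$ of each pair in slot $t$ using $h$ bits. Concatenated, these bits spell two tokens $x_t,y_t$. The *selected* slot is the lowest slot whose selector stage has $b_i>0$.

For $1\le a\le k$, the function $f_a$ is 1 exactly when the assignment is valid and $c^{(a)}\in\{x_t^{(a)},y_t^{(a)}\}$ for the selected slot $t$. We put $f=f_1\wedge\dots\wedge f_k$.

Thus $f$ tests whether the token lies in the selected box. Condition 2 ensures that, once the boxes have been specified, additional 1s cannot change them without invalidating the assignment.

### 4.2 The Lower Bound

**Theorem 4.2 (Hardness under every ordering and grammar).** *Let $H$ be the conjunction of $f$ with any number of negated new variables, and put $R=(N/2^{k+5})^m$. Under every ordering and grammar, some block $B$ has either at least $R$ distinct partitions $K_{B,p}$, or one such partition with at least $R$ classes. In particular, the CFLOBDD for $H$ has size at least $R$.*

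We need two lemmas. A *program* $\pi$ is a list of $m$ pairs of tokens. For a given set $Y\subseteq U$, let $\sim_\pi$ be the relation on $Y$ of belonging to exactly the same boxes of $\pi$.

**Lemma 4.3.** *If $|Y|\ge N/4$, there are at least $R$ distinct relations $\sim_\pi$.*

*Proof.* We count the programs whose tokens lie in $Y$ and whose boxes are pairwise disjoint. A given token lies in the box of at most $(2r)^k=2^kN$ pairs, and the boxes chosen so far cover at most $m2^k$ tokens. Each successive pair can therefore be chosen in at least $N^2/16-m4^kN\ge N^2/32$ ways.

For such a program, the class of $x_t$ is $\mathrm{Box}(x_t,y_t)\cap Y$. This class contains $y_t$ and has at most $2^k$ elements. Hence one relation arises from at most $(2^kN)^m$ of these programs. Dividing $(N^2/32)^m$ by this number gives $R$. ∎

The second lemma finds the pattern of §2.3 inside an arbitrary ordering.

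**Lemma 4.4.** *For every ordering, there are a cell $C$ with associated subtrees $S_1,\dots,S_D$, a set $M_i$ of $w$ variables from distinct cells of $S_i$ for each marker stage $i$, and a variable $z_i$ of $S_i$ for each selector stage $i$, such that:*

- *all of $M_i$ precedes all of $M_j$ whenever $i>j$;*
- *all of every $M_i$ precedes all of $C$;*
- *all of $C$ precedes every $z_i$.*

*Proof.* We descend from the root $v_D$, discarding at most $w-1$ cells at each stage. A bundle has at least $wD$ cells, so at each stage both children of the current node $v_i$ have at least $w$ surviving cells.

At a marker stage, scan the surviving cells below $v_i$ in the order of their earliest variables. Stop as soon as $w$ scanned cells lie below the same child. Let that child be $S_i$, and let $M_i$ consist of the earliest variables of those $w$ cells. Move to the other child $v_{i-1}$, and discard its at most $w-1$ scanned cells. Now $M_i$ precedes every variable of every surviving cell below $v_{i-1}$.

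At a selector stage, let $z_i$ be the latest variable in the surviving cells below $v_i$. Let $S_i$ be the child containing it, and move to the other child.

Finally, let $C$ be any surviving cell of $v_0$. All choices after stage $i$ are made among surviving cells below $v_{i-1}$, which gives the three properties. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.4. Call the variables in the sets $M_i$ *markers*, and the variables $z_i$ *selectors*. We identify an assignment with its set of true variables.

*Encoding programs.* Suppose that we have chosen $m$ of the $2m$ slots and a set $C'$ of at least $N/3$ variables of $C$. Let $c_0$ be the largest index in $C'$, and let $Y$ consist of the other indices. Since $N\ge128$, we have $|Y|\ge N/4$. For $c\in Y$, let $\tau(c)\subseteq C'$ consist of the variables with indices $c$ and $c_0$.

For a program $\pi$, let $\Pi(\pi)$ be the set of markers that writes $\pi$ into the chosen slots and $(c_0,c_0)$ into the others. A number $b$ is written into a pair $(i,i+1)$ by taking the first $b$ variables of $M_i$ and the first $w-b$ of $M_{i+1}$. We claim the following for $c,c'\in Y$.

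1. If $z$ is the selector of a chosen slot, then $H(\Pi(\pi)\cup\tau(c)\cup\{z\})=1$ exactly when $c$ lies in the box of that slot.
2. If $c\sim_\pi c'$, then $H(\Pi(\pi)\cup\tau(c)\cup Z)=H(\Pi(\pi)\cup\tau(c')\cup Z)$ for every set $Z$ of variables disjoint from $C'$.

Claim 1 follows directly from Definition 4.1. In Claim 2, both values are 0 if $Z$ contains a negated new variable of $H$, contains a variable of $C$, or gives another cell at least two 1s. Otherwise, $C$ holds $c$ or $c'$, respectively, and the two assignments have the same numbers $b_i$. At each marker stage, $b_i$ is at least the number written by $\Pi(\pi)$. So either condition 2 fails for both assignments, or all boxes are as written. In the latter case $c$ and $c'$ lie in the same boxes, and the two values agree.

*Choosing the block.* Descend from the root of the grammar, always moving to a child that contains at least as many variables of $C$ as its sibling. Stop at the first block $B$ that contains at most $2N/3$ of them. Then at least $N/3$ variables of $C$ lie inside $B$, and at least $N/3$ lie outside.

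Since $B$ is an interval that meets $C$, no marker comes after $B$ and no selector comes before $B$. By Lemma 4.4, at most one slot has markers both before and inside $B$. Hence one of the following cases applies.

*Case 1: at least $m$ slots have all their markers before $B$.* Choose $m$ such slots, and let $C'=C\cap B$. Let $p_\pi$ be the part of $\Pi(\pi)$ before $B$. The remaining part $\Pi_B=\Pi(\pi)\cap B$ does not depend on $\pi$. We have $c\sim_\pi c'$ if and only if
$$\big(\Pi_B\cup\tau(c)\cup\zeta\big)\ \ K_{B,p_\pi}\ \ \big(\Pi_B\cup\tau(c')\cup\zeta\big)\quad\text{for every set }\zeta\text{ of selectors in }B.$$
The forward implication follows from Claim 2. Conversely, if $c\not\sim_\pi c'$, Claim 1 gives a selector that separates them, and it can be placed either in $\zeta$ or in the suffix. Thus $K_{B,p_\pi}$ determines $\sim_\pi$. By Lemma 4.3, $B$ has at least $R$ distinct partitions.

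*Case 2: at least $m$ slots have all their markers inside $B$.* Choose $m$ such slots, and let $C'=C\setminus B$. Because $B$ contains a marker, $C'$ lies after $B$, and so do all selectors. The part $p$ of $\Pi(\pi)$ before $B$ does not depend on $\pi$.

If $\Pi(\pi)\cap B$ and $\Pi(\pi')\cap B$ are $K_{B,p}$-equivalent, then Claim 1 shows that corresponding boxes of $\pi$ and $\pi'$ contain the same elements of $Y$. Hence ${\sim_\pi}={\sim_{\pi'}}$. By Lemma 4.3, $|K_{B,p}|\ge R$. ∎

## 5 Obtaining the Hard Functions in One Operation

### 5.1 Keeping the Operands Small

**Definition 5.1.** A *token automaton* of height $L$ has state sets $Q_0=\{0,1\},Q_1,\dots,Q_L=\{\mathrm{acc}\}$ and partial transition functions $\delta:Q_i\times Q_i\to Q_{i+1}$. Each state is *passive* or *active*, and both states of $Q_0$ are passive. We require that

- $\delta$ is undefined on two active states, and
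- if one argument is active, the result is active or undefined.

The automaton outputs 1 on a string of $2^L$ bits exactly when its bottom-up run is defined.

**Lemma 5.2 (Probes).** *Let $f_1,\dots,f_k$ be computed by token automata of height $L$, each with at most $W$ states per level and at most $u_i$ passive states at level $i$. Let $\lambda$ be the least power of two with $2^\lambda>W+k$. There are Boolean functions $F_1,\dots,F_k$ of $n=2\lambda4^L$ ordered variables, consisting of the $2^L$ data variables and auxiliary variables, with the following properties. Put*
$$H=F_1\wedge\dots\wedge F_k\ \text{ if }k\ge2,\qquad H=F_1\big|_{\text{last variable}=0}\ \text{ if }k=1.\tag{2}$$

1. *$H$ is the conjunction of $f_1\wedge\dots\wedge f_k$ with the negations of all auxiliary variables, except for the restricted one when $k=1$.*
2. *Each $F_a$ has a CFLOBDD of size $O\big(W(\log n+\sum_{i<L}u_i)\big)$.*
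3. *$F_1,\dots,F_k$ and $H$ have TIDDs of size $O(W^{6k}\log n)$.*

*Proof.* Write $\langle v\rangle$ for the value of a string $v$ as a binary number, most significant bit first.

*Layout.* A block $X_0$ has $\lambda$ variables, the last of which is a data variable. A block $X_{i+1}$ has the form $X_iV_iX_iV_i$, with fresh variables for each occurrence. Each *probe* $V_i$ consists of $\lambda4^i$ auxiliary variables. The whole input is $X_LV_L$.

*Evaluation.* Fix $a$, and number the states in each layer of its automaton from 1. Introduce two *verdicts*, $\top$ and $\bot$. For a state or verdict $q$, put
$$\mathrm{pr}(q,v)=\begin{cases}q&\text{if $q$ is a verdict or }\langle v\rangle=0,\\ \top&\text{if $q$ is the state numbered }\langle v\rangle,\\ \bot&\text{otherwise.}\end{cases}$$
Any two distinct values $q,q'\in Q_i\cup\{\top,\bot\}$ can be separated by a probe:
$$\{\mathrm{pr}(q,v),\mathrm{pr}(q',v)\}=\{\top,\bot\}\quad\text{for some }v.\tag{3}$$
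To separate a state from another state or from $\bot$, use its number. To separate it from $\top$, use a number in $\{1,2\}$ other than its own.

We define functions $\mathrm{ev}_i^\mu$ on assignments to $X_i$, for $\mu\in\{0,1\}$. The mode $\mu=1$ records that an active state has already been seen to the left. Let $\mathrm{ev}_0^\mu(x)$ be the state $\langle x\rangle\in Q_0$ if $\langle x\rangle\le1$, and $\bot$ otherwise. Compute $\mathrm{ev}_{i+1}^\mu(xvx'v')$ as follows.

1. Let $q=\mathrm{pr}(\mathrm{ev}_i^\mu(x),v)$. If $q$ is a verdict, return it.
2. Let $\mu'=1$ if $q$ is active, and $\mu'=\mu$ otherwise.
3. Let $q'=\mathrm{pr}(\mathrm{ev}_i^{\mu'}(x'),v')$. If $q'$ is a verdict, return it.
4. Return $\bot$ if $\delta(q,q')$ is undefined, or if it is active and $\mu=1$. Otherwise return $\delta(q,q')$.

Finally, define
$$F_a(xv)=1\iff\big(\langle v\rangle=0\text{ and }\mathrm{ev}_L^0(x)=\mathrm{acc}\big)\ \text{ or }\ \big(\langle v\rangle=a\text{ and }\mathrm{ev}_L^0(x)=\top\big).$$

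*Correctness Claim.* By induction, $\mathrm{ev}_i^\mu$ returns a state only if all auxiliary variables of its block are 0. When they are all 0, $\mathrm{ev}_i^0$ gives the result of the automaton, with $\bot$ for an undefined run, and $\mathrm{ev}_i^1$ gives the same result with active states replaced by $\bot$. In the inductive step, the first requirement of Definition 5.1 justifies the change of mode, and the second justifies rejecting active halves in mode 1.

For $k\ge2$, a nonzero $\langle v\rangle$ differs from some $a$, so it makes the conjunction false. For $k=1$, the restriction rules out $\langle v\rangle=1$. This proves property 1.

*CFLOBDD Claim.* Call a partition *simple* if, for some string $v$ with $\langle v\rangle\le W+k$, the class of a string depends only on whether it is all zeros and whether it equals $v$. Both halves of $v$ have value at most $\langle v\rangle$, so the children of a simple partition are simple. There are $O(W)$ simple partitions per level, each with a grouping of constant size. Together they contribute $O(W\log n)$.

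Let $G_i^\mu=\ker\mathrm{ev}_i^\mu$. The top grouping has constant size. Its A-callee is $G_L^0$, and its B-callees are simple. The partitions $G_0^\mu$ are also simple.

Now consider $G_{i+1}^\mu$. The middle vertex reached by $xv$ depends only on the value $q$ in step 1. If $q$ is a verdict, the corresponding B-callee has one class and is simple. Every other callee $J$ reads a block $X_iV_i$, and we identify its own callees:

- The A-callee of $J$ is exactly $G_i^\nu$, where $\nu\in\{\mu,\mu'\}$ is the mode in which that block $X_i$ is evaluated. Indeed, strings with the same value of $\mathrm{ev}_i^\nu$ are interchangeable. Strings with different values are separated by (3), because a verdict is returned immediately.
- The B-callees of $J$ are simple, because the probe matters only through $\mathrm{pr}$.

So the size of $J$, including its exits, is $O(|G_i^\nu|)$. This is always $O(W)$. When $J$ is the B-callee for an active $q$, we have $\nu=1$, and it is $O(u_i+1)$.

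There is one A-callee, and there are at most $u_i$ passive and at most $W$ active values of $q$. Hence $G_{i+1}^\mu$ and its non-simple callees have total size $O(W(u_i+1))$. By Lemma 2.1, we have accounted for every grouping. Summing over $i$ and $\mu$ proves property 2.

*TIDD Claim.* Let the state of a string $x$ contain $\min(\langle x\rangle,W+k+1)$. At length $\lambda4^i$, add both values $\mathrm{ev}_i^\mu(x)$. For a string $xv$ of length $2\lambda4^i$, with $i<L$, add both values $\mathrm{pr}(\mathrm{ev}_i^\mu(x),v)$.

The state of a string is determined by the states of its halves. At the top, these also determine $F_a$ and, for $k=1$, the function $H$. There are $O(W^3)$ states per level. The product construction and minimization give property 3. ∎

**Lemma 5.3.** *For the functions $f_a$ of Definition 4.1, Lemma 5.2 applies with $W=O(rw)$. It gives $\log n=O(d+D)$ and CFLOBDDs of size $O(rw(dr+Dw))$.*

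*Proof.* Inside a cell, a state records the number of 1s in its subtree; the run is undefined if this number exceeds 2. The state also records those bits of the offset of the first 1 that belong to digit $a$. It is active exactly when there are two 1s. These levels have at most $2r+1$ states.

From the cells upward, a passive state records the number of lit cells, capped at $w$. An active state carries $c^{(a)}$, and at stage $i$ it is combined with the passive state $b_i$. It thus reads $b_1,\dots,b_D$ in order. Besides $c^{(a)}$, it stores

- the first number of the current pair, in order to check condition 2; and
- either the fact that the selected slot has accepted, or two flags saying whether $c^{(a)}$ agrees so far with $x_t^{(a)}$ and with $y_t^{(a)}$ in the current slot $t$.

The run becomes undefined when two active states meet, a pair does not sum to $w$, the selected slot rejects, or the root is reached without acceptance.

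There are at most $5r(w+1)$ active states per level, so $W=O(rw)$. Also $\sum_iu_i=O(dr+(\beta+D)w)$. Since $\beta=O(d+\log D)$ and $w\le r$, the stated bounds follow. ∎

### 5.2 The Matching Lower Bounds

**Theorem 5.4 (Lower bound).** *Fix $k\ge1$, and let $H$ be obtained from $F_1,\dots,F_k$ as in (2).*

*(a) For every sufficiently large $s$, there are Boolean functions $F_1,\dots,F_k$ with CFLOBDDs of size at most $s$ over a common ordering, such that under every ordering and grammar the CFLOBDD for $H$ has size*
$$2^{\Omega\left((s^k\log s)^{1/(k+1)}\right)}.$$

*(b) For infinitely many $n$, there are Boolean functions $F_1,\dots,F_k$ of $n$ variables with CFLOBDDs of size at most $\sqrt n$ over a common ordering, such that under every ordering and grammar the CFLOBDD for $H$ has size $n^{\Omega(\log n)}$.*

*Over the common ordering, $F_1,\dots,F_k$ and $H$ have TIDDs of size $s^{O(1)}$ in (a), and $n^{O(1)}$ in (b).*

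*Proof.* Take the operands from Lemma 5.3. By Lemma 5.2(1), Theorem 4.2 applies to $H$, with $\log R=m(kd-k-5)$.

(a) Let $h=1$ and $m=N/2^{2k+5}$, for large $d$. Then $w=1$ and $D=O(dr^k)$. The operands have size at most $\gamma\,dr^{k+1}$ for a constant $\gamma$, while $\log R=\Omega(dr^k)$.

Given $s$, choose the largest $d$ with $\gamma\,dr^{k+1}\le s$. Then $s=\Theta(dr^{k+1})$ and $\log s=\Theta(d)$, so
$$(s^k\log s)^{1/(k+1)}=\Theta\Big(\big(d^{k+1}r^{k(k+1)}\big)^{1/(k+1)}\Big)=\Theta(dr^k).$$

(b) Let $h=m=d$, which is allowed for large $d$. Then $D=2d(4k+1)$, so $\log n=\Theta(d)$ and $n\ge4^D\ge r^{20}$. The operands have size $O(dr^3)$, which is at most $\sqrt n$ for large $d$. Finally, $\log R=\Omega(d^2)=\Omega(\log^2n)$.

The TIDD bounds follow from Lemma 5.2(3). ∎

In part (a), the number of variables is exponential in a power of $s$. The bound $P^{O(\log n)}$ of Theorem 3.1 shows that this is necessary.

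Theorems 3.1 and 5.4 give the table entries for restriction and conjunction. Negation changes no grouping, so they also give those for disjunction. One row remains.

**Corollary 5.5.** *Quantifying one variable of a Boolean CFLOBDD of size at most $s$ gives worst-case size $2^{\Theta((s^2\log s)^{1/3})}$. With $n$ variables and size at most $n$, the result has size $n^{O(\log n)}$, and size $n^{\Omega(\log n)}$ in the worst case for infinitely many $n$. The lower bounds hold under every ordering and grammar.*

*Proof.* For the upper bounds, apply Theorem 3.1 with $k=2$ to the unreduced diagrams of the two restrictions.

For the lower bounds, take $F_1,F_2$ from Theorem 5.4. Double the number of variables by prepending a variable $x$ and dummy variables, and let $G=(\neg x\wedge\neg F_1)\vee(x\wedge\neg F_2)$. The CFLOBDD for $G$ consists of the groupings of $F_1$ and $F_2$, and $O(1)$ further groupings of constant size per level. Its size is therefore linear in theirs. We have $\exists x\,G=\neg H$ and $\forall x\,\neg G=H$. ∎

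*Discussion.* The proof locates the blow-up in the linear structure. Over the original ordering, assignments to a block that reach the same TIDD state are equivalent in every $K_{B,p}$. Each grouping of $H$ therefore has only polynomially many exits, and for large instances the first alternative of Theorem 4.2 must hold. A single block is read by at least $R$ different groupings, chosen according to what lies to its left.

## 6 Related Work

Sistla, Chaudhuri, and Reps introduced CFLOBDDs and proved bounds on their operations that are polynomial in the sizes of the inputs and the output [6]. Their later paper [7] introduced TIDDs and compared the two structures through partitions, which is the viewpoint used here.

Zhi and Reps [9] showed that a CFLOBDD is at most cubic in the size of the quasi-reduced BDD with the same ordering. They identified a possible cascade of duplicated groupings across levels, and ruled it out relative to BDD size. Theorem 5.4 shows that no such polynomial bound holds relative to the sizes of CFLOBDD operands.

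The closest result for another data structure is due to Van den Broeck and Darwiche [8]. They proved that conjunction and conditioning can enlarge canonical Sentential Decision Diagrams exponentially when the variable tree is fixed. They use extra variables to keep elements distinct, and then remove the distinction by conditioning. Our probes apply that idea at every level of the hierarchy. Nakamura, Nishino, and Denzumi [4] proved ordering-independent blow-ups for family-algebra operations on BDDs and zero-suppressed BDDs.

Tree Decision Diagrams [3] are canonical and purely bottom-up and, like TIDDs, support polynomial-time conjunction. Their quasi-polynomial separation from BDDs rests on Razgon's lower bound [5], and Berkholz, Micun, and Razgon [1] gave a quasi-polynomial simulation by BDDs. The descent in Lemma 4.4 is in the tradition of the complete-binary-tree arguments of [5], and our bound $P^{O(\log n)}$ uses the level-by-level counting familiar from such simulations. BDD lower bounds alone do not yield Theorem 4.2, because exponentially many BDD nodes can share one grouping.

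## 7 Conclusion

Linear structure lets a CFLOBDD adapt a grouping to the variables already read, and canonicity obliges it to do so. We determined the worst-case cost of that obligation, up to a constant factor in the exponent, for restricting or quantifying one variable and for conjunction or disjunction of a fixed number of operands. Neither reordering nor a change of grammar avoids the cost, while TIDDs perform the same operations with polynomial growth.

Our hard instances are constructed for the purpose, and do not show how often this behavior arises in applications. In two of the quantum benchmarks of [7], TIDDs had large intermediate results while CFLOBDDs stayed small. Our results show that the reverse can happen after a single operation.
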